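\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\title{Observability thresholds for semilinear stochastic systems\\ with skew-adjoint generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an exactly observable linear system with a skew-adjoint generator on an infinite dimensional complex Hilbert space, perturbed by a Lipschitz drift and by a scalar Brownian noise with an $m$-Lipschitz coefficient. Both coefficients may be nonlocal. We study the threshold for the Lipschitz constant of the drift at which mean square exact observability can be lost. First, we show that it is positive for every $m$, in any time larger than the minimal observation time $\tau_*$. Second, for large $m$ we identify the threshold (truncated at $1$), up to factors of order $m$, with the best constant in a deterministic weighted inequality. Third, for the Neumann Schr\"odinger equation on $(0,\pi)^2$ observed on one side, we find that it is $e^{-\pi m/\sqrt2}$ up to powers of $m$. Finally, when $\tau_*>0$ we prove that it is $e^{-(\tau_*/2+o(1))m^2}$, and we bound it for every $m>0$ by an explicit function of $\tau_*$ and $m$. This function is the exact large time threshold for the periodic transport equation and the vibrating string.
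\end{abstract}

\section{Introduction}\label{sec:intro}
This paper asks how large the nonlinear terms of a stochastic evolution equation can be before exact observability is lost. For deterministic linear systems with unbounded observation operators, exact observability survives small perturbations of the generator, see \cite[Section 6.3]{TW} and \cite{MP}. Baroun and Jacob \cite{BJ} treated small Lipschitz nonlinearities, and Lahbiri and Hadd \cite{LH} carried their result over to stochastic systems. When the lower order terms are local in space and the geometry is favourable, Carleman estimates give observability without smallness, see e.g. \cite{Lu}, \cite{Zh}. The size of the smallest perturbation destroying controllability or observability is a classical object in finite dimensions \cite{BFGP}, \cite{Ei}, and stability radii under stochastic perturbations were computed in \cite{EP}, \cite{HP}. We know of no earlier work that determines how the corresponding radius for observability depends on the noise.

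The following assumptions are in force throughout. The spaces $H$ and $\mathscr Y$ are separable complex Hilbert spaces, with inner products linear in the first variable, and $\dim H=\infty$. The operator $A$ is skew-adjoint on $H$ and generates the unitary group $(T(t))_{t\in\R}$. The operator $C\in\mathcal L(D(A),\mathscr Y)$ is admissible: for each $\tau>0$ the map $\Psi_\tau x=CT(\cdot)x$ extends to a bounded operator from $H$ to $L^2(0,\tau;\mathscr Y)$, whose norm we denote by $\gamma_\tau$. The pair $(C,A)$ is exactly observable in some time, so that
\[
\tau_*:=\inf\{\tau>0:\Psi_\tau\text{ is bounded below}\}<\infty .
\]
Finally, $W$ is a real Brownian motion on $(\Omega,\mathcal F,\PP)$ and $\F$ is its augmented natural filtration. In particular, initial states are deterministic. We write $L^2_\F(0,\tau;\mathscr X)$ for the square integrable progressively measurable processes with values in a Hilbert space $\mathscr X$, and $|\zeta|_\tau^2=\E\int_0^\tau\|\zeta(t)\|^2dt$.

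Given globally Lipschitz maps $G,F:H\to H$, let $X(\cdot;\xi)$ be the mild solution of
\begin{equation}\label{sys}
\begin{cases}
dX(t)=\big(AX(t)+G(X(t))\big)dt+F(X(t))dW(t),\quad X(0)=\xi,\\
Y(t)=CX(t).
\end{cases}
\end{equation}
Following \cite{LH}, the output is interpreted through the Yosida extension $C_\Lambda$ of $C$, and \eqref{sys} is called \emph{$\tau$-exactly observable} if there is $\kappa>0$ with
\begin{equation}\label{obs}
|C_\Lambda X(\cdot;\xi_1)-C_\Lambda X(\cdot;\xi_2)|_\tau\ge\kappa\|\xi_1-\xi_2\|,\qquad \xi_1,\xi_2\in H .
\end{equation}
By \cite[Theorem 5.5]{LH}, this holds for $\tau>\tau_*$ when both $\Lip G$ and $\Lip F$ are small. To see how far that statement can be improved, we define for $m>0$
\[
\Theta_\tau(m):=\inf\{\Lip G:\ \eqref{sys}\text{ is not $\tau$-exactly observable for some $F$ with }\Lip F\le m\},
\]
with $\inf\emptyset=\infty$. We define $\Theta_\infty(m)$ in the same way, requiring that \eqref{obs} fail for every $\tau>0$ with one and the same pair $(G,F)$. Then $\Theta_\tau(m)$ is nondecreasing in $\tau\in(0,\infty]$.

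In Section \ref{sec:pos} we show that the noise need not be small: $\Theta_\tau(m)>0$ for all $m>0$ and $\tau>\tau_*$. For linear drifts there is even a sufficient smallness condition that does not involve $m$. The rest of the paper shows that nonlinear drifts behave differently.

In Section \ref{sec:real} we prove that autonomous Lipschitz coefficients are as harmful as arbitrary adapted perturbations of the same relative size. The construction uses a part of the state space to record the time and the past of $W$.

In Section \ref{sec:large} we prove that for $\tau>\tau_*$ there is a constant $c$ such that, for all large $m$,
\begin{equation}\label{twosided}
\min\Big\{1,\frac{\beta_\tau(m)}{cm}\Big\}\le\min\{1,\Theta_\tau(m)\}\le\min\{1,\Theta_\infty(m)\}\le cm\,\beta_\tau(m).
\end{equation}
Here $\beta_\tau(m)$ is the best constant in a deterministic inequality with weight $e^{-m^2t}$, see Definition \ref{def:beta}. We apply this to the linear part of the Schr\"odinger system in \cite[Example 5.6]{LH}, observed on a full side of the square. For every $\tau>0$ we obtain
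\[
\log\Theta_\tau(m)=-\frac{\pi m}{\sqrt2}+O(\log m),\qquad m\to\infty .
\]

In Section \ref{sec:time} we assume $\tau_*>0$, as is typical for wave equations. We prove that
\[
\lim_{m\to\infty}\frac{\log\Theta_\tau(m)}{m^2}=-\frac{\tau_*}{2}\quad(\tau>\tau_*),
\qquad \Theta_\infty(m)\le\varrho(\tau_*,m)\quad(m>0),
\]
where $\varrho$ is the explicit function given by \eqref{param}. The second bound is an equality, for every $m>0$, for the periodic transport equation and for the vibrating string.

The thresholds refer to all Lipschitz maps of the state space, which is the class considered in \cite{LH}. The maps that we construct are nonlocal, and we make no claim about the thresholds within the smaller class of pointwise nonlinearities.

\section{Observability with noise of arbitrary size}\label{sec:pos}
We first collect the facts on outputs that we need, and then bound $\Theta_\tau(m)$ from below.

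\subsection{Outputs of stochastic convolutions}
By \emph{data} on $[0,\tau]$ we mean a triple $d=(x,g,f)\in H\times L^2_\F(0,\tau;H)^2$. The associated process is
\[
Z(t)=T(t)x+\int_0^tT(t-s)g(s)ds+\int_0^tT(t-s)f(s)dW(s).
\]
Since $T(-t)Z(t)$ is an It\^o process, $Z$ has continuous paths and
\begin{equation}\label{energy}
\E\|Z(t)\|^2=\|x\|^2+\E\int_0^t\big(2\re\langle Z,g\rangle+\|f\|^2\big)ds .
\end{equation}
Call $d$ \emph{regular} if $x\in D(A)$ and $g,f\in L^2_\F(0,\tau;D(A))$. Then $Z$ is a strong solution with values in $D(A)$ and $C_\Lambda Z=CZ$. Admissibility, Minkowski's inequality and It\^o's isometry give
\begin{equation}\label{out}
|C_\Lambda Z|_\tau\le\gamma_\tau\big(\|x\|+\sqrt\tau\,|g|_\tau+|f|_\tau\big).
\end{equation}
For arbitrary $d$, the regular data $\lambda R(\lambda,A)d$ converge to $d$ as $\lambda\to+\infty$. Hence $C\lambda R(\lambda,A)Z$ converges in $L^2_\F(0,\tau;\mathscr Y)$, and the limit satisfies \eqref{out}. This limit is the output $C_\Lambda Z$ of \cite[Propositions 2.1 and 2.13]{LH}. We use only this mean square description of it.

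If $\Lip G\le L$ and $\Lip F\le m$, the difference $Z$ of two solutions of \eqref{sys} has data satisfying
\begin{equation}\label{cone}
\|g\|\le L\|Z\|,\qquad\|f\|\le m\|Z\|\qquad dt\otimes\PP\text{-a.e.}
\end{equation}
Under \eqref{cone}, It\^o's formula and Gronwall's inequality yield
\begin{equation}\label{mom}
e^{-2Lt}\|x\|^2\le\E\|Z(t)\|^2\le e^{(2L+m^2)t}\|x\|^2,\qquad \E\|Z(t)\|^4\le e^{(4L+6m^2)t}\|x\|^4 .
\end{equation}

\subsection{A deterministic weighted inequality}
For $\nu>0$ and a function $v$ with values in a Hilbert space, put
\[
\|v\|_{\nu,\tau}^2:=\nu\int_0^\tau e^{-\nu t}\|v(t)\|^2dt,\qquad\|v\|_\nu:=\|v\|_{\nu,\infty}.
\]
\begin{definition}\label{def:beta}
For $m>0$ and $0<\tau<\infty$, let $\beta_\tau(m)\in[0,\infty]$ be the supremum of the numbers $b\ge0$ for which there is $n>0$ such that
\begin{equation}\label{carl}
b^2\|z(0)\|^2\le\|z'-Az\|_{m^2,\tau}^2+n\int_0^\tau\|Cz\|^2dt\qquad\text{for all }z\in C^\infty([0,\tau];D(A)).
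\end{equation}
\end{definition}

\begin{lemma}\label{lem:gram}
We have
\begin{equation}\label{gram}
\gamma_\tau\sqrt\tau\,\beta_\tau(m)\ge\inf\{\|CT(\cdot)x\|_{m^2,\tau}:x\in D(A),\ \|x\|=1\}.
\end{equation}
In particular, if $\tau_*<\tau_1\le\tau$, then $\beta_\tau(m)\ge c\,m\,e^{-m^2\tau_1/2}$ with $c>0$ independent of $m$.
\end{lemma}
\begin{proof}
Let $h=z'-Az$. Duhamel's formula and Minkowski's inequality give
\[
\|Cz-CT(\cdot)z(0)\|_{m^2,\tau}\le\gamma_\tau\int_0^\tau me^{-m^2s/2}\|h(s)\|ds\le\gamma_\tau\sqrt\tau\,\|h\|_{m^2,\tau}.
\]
Now \eqref{gram} follows from $(r+s)^2\le(1+\eps)r^2+(1+\eps^{-1})s^2$ with $\eps>0$ arbitrary. The last assertion holds because $\Psi_{\tau_1}$ is bounded below.
\end{proof}

\begin{theorem}\label{thm:low}
For all $m>0$ and $0<\tau<\infty$,
\[
\Theta_\tau(m)\ge\min\Big\{1,\frac{\beta_\tau(m)}{m\sqrt\tau e^\tau}\Big\}.
\]
In particular, if $\tau_*<\tau_1\le\tau$, then $\Theta_\tau(m)\ge c\,e^{-m^2\tau_1/2}$ with $c>0$ independent of $m$.
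\end{theorem}
\begin{proof}
Let $L\le1$ and $mL\sqrt\tau e^\tau<b<\beta_\tau(m)$, and let $(x,g,f)$ satisfy \eqref{cone}. The mean $z=\E Z$ is the mild solution of $z'=Az+h$, $z(0)=x$, with $h=\E g$, and $C_\Lambda z=\E\,C_\Lambda Z$. By \eqref{mom},
\[
\|h\|^2_{m^2,\tau}\le m^2L^2\tau e^{2\tau}\|x\|^2 .
\]
By density and \eqref{out}, the inequality \eqref{carl} extends to mild solutions. With Jensen's inequality it gives
\[
(b^2-m^2L^2\tau e^{2\tau})\|x\|^2\le n|C_\Lambda Z|_\tau^2 .
\]
Thus \eqref{obs} holds whenever $\Lip G\le L$ and $\Lip F\le m$. The last assertion follows from Lemma \ref{lem:gram}.
\end{proof}

\begin{remark}\label{rem:lin}
If $G\in\mathcal L(H)$, then $h=Gz$ in this proof, so the mean does not depend on $F$. If $\|\Psi_\tau x\|\ge\delta\|x\|$ for all $x$, then \eqref{out} gives
\[
|C_\Lambda Z|_\tau\ge\big(\delta-\gamma_\tau\tau\|G\|e^{\tau\|G\|}\big)\|x\|
\]
for every Lipschitz $F$. Any decay of $\Theta_\tau(m)$ to zero is therefore due to nonlinear drifts.
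\end{remark}

\section{From adapted perturbations to Lipschitz nonlinearities}\label{sec:real}
In this section we reduce upper bounds on $\Theta_\infty(m)$ to the construction of processes that have a small output and nearly satisfy \eqref{cone}. For data $d=(x,g,f)$ put
\[
J_\tau(d;L,m):=|C_\Lambda Z|_\tau+\big|(\|g\|-L\|Z\|)_+\big|_\tau+\big|(\|f\|-m\|Z\|)_+\big|_\tau .
\]
This quantity is positively homogeneous in $d$ and, by \eqref{out}, continuous in $(d,L,m)$.

\begin{definition}
A pair $(L,m)$ of positive numbers is \emph{masking} if, for every $\tau>0$, the infimum of $J_\tau(d;L,m)$ over the data with $\|x\|=1$ is zero.
\end{definition}

We shall use that $H$ is the orthogonal sum of a sequence $(E_j)_{j\ge1}$ of nonzero subspaces reducing $A$. If the spectrum of $A$ is infinite, take spectral subspaces. Otherwise, take the lines spanned by an orthonormal basis of eigenvectors. The same applies to every infinite dimensional reducing subspace.

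The first lemma provides a solution whose present value determines the time and the past of the noise.

\begin{lemma}\label{lem:rec}
Let $H_1$ be an infinite dimensional closed subspace reducing $A$, and let $\tau,L',m'>0$. There are maps $G_1,F_1:H_1\to H_1$ vanishing at $0$, with $\Lip G_1\le L'$ and $\Lip F_1\le m'$, and a mild solution $V$ of
\[
dV=(AV+G_1(V))dt+F_1(V)dW
\]
with the following properties. First, $\|V\|\ge1$ on $[0,\tau]$. Second, for every separable Hilbert space $\mathscr X$, the processes $\varphi(V)$ with $\varphi:H_1\to\mathscr X$ bounded and Lipschitz are dense in $L^2_\F(0,\tau;\mathscr X)$.
\end{lemma}
\begin{proof}
Split $H_1=H'\oplus H''$ into reducing subspaces with $H'\ne\{0\}$ and $\dim H''=\infty$, and let $Q$ be the orthogonal projection onto $H'$. Choose a unit vector $v_0\in H'$ and an orthonormal sequence $(e_k)_{k\ge1}$ in $H''\cap D(A)$. Take $c_k>0$ so small that $s\mapsto c_ks^kT(s)e_k$ has Lipschitz constant at most $2^{-k}L'm'$ on $[0,\tau]$. Set
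\[
\phi(s)=\sum_{k\ge1}c_ks^kT(s)e_k,\qquad\vartheta(r)=\min\Big\{\tau,\frac{\log\max\{r,1\}}{L'}\Big\},
\]
\[
G_1(v)=L'Qv,\qquad F_1(v)=\phi\big(\vartheta(\|Qv\|)\big).
\]
These maps vanish at $0$ and have the stated Lipschitz constants. On $[0,\tau]$ the solution starting at $v_0$ is
\[
V(t)=e^{L't}T(t)v_0+\sum_{k\ge1}c_kM_k(t)T(t)e_k,\qquad M_k(t)=\int_0^ts^kdW(s).
\]
In particular, $\|V\|\ge1$.

Let $\Sigma$ be the $\sigma$-algebra on $[0,\tau]\times\Omega$ generated by $V$ and the null sets. The functions
\[
t=\vartheta(\|QV(t)\|),\qquad M_k(t)=c_k^{-1}\langle V(t),T(t)e_k\rangle
\]
are $\Sigma$-measurable. The monomials $s^k$, $k\ge1$, span a dense subspace of $L^2(0,\tau)$. By It\^o's isometry, $W(t\wedge u)$ is therefore $\Sigma$-measurable for each fixed $u$. So is every process
\[
\one_{(u,\tau]}(t)\,\varphi_0(W(u_1),\dots,W(u_n)),\qquad u_1,\dots,u_n\le u,
\]
with $\varphi_0:\R^n\to\mathscr X$ bounded and Borel. These processes span a dense subspace of $L^2_\F(0,\tau;\mathscr X)$. Hence every element of that space is a.e. equal to a Borel function of $V$. It remains to recall that bounded Lipschitz functions are dense in $L^2$ of any finite Borel measure on $H_1$.
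\end{proof}

\begin{lemma}\label{lem:one}
Let $(L,m)$ be masking and let $\tau,\eps>0$. There are maps $G,F$ vanishing at $0$, with $\Lip G<L$ and $\Lip F<m$, and two solutions $X_1,X_2$ of \eqref{sys} such that
\[
\|X_1(0)-X_2(0)\|=1,\qquad|C_\Lambda(X_1-X_2)|_\tau\le\eps,\qquad\|X_1\|,\|X_2\|\ge1\ \text{ on }[0,\tau].
\]
\end{lemma}
\begin{proof}
Let $\delta>0$. By continuity of $J_\tau$ there are $0<L'<L$, $0<m'<m$ and data $d$ with $\|x\|=1$ and $J_\tau(d;L',m')<\delta$. After projecting and renormalizing, we may assume that $x,g,f$, and hence $Z$, take values in $H_2:=E_1\oplus\dots\oplus E_n$ for some $n$. Apply Lemma \ref{lem:rec} to $H_1:=H_2^\perp$.

Let $\tilde g$ and $\tilde f$ be the projections of $g$ and $f$ onto the balls centred at $0$ of radii $L'\|Z\|$ and $m'\|Z\|$. Then $|g-\tilde g|_\tau<\delta$ and $|f-\tilde f|_\tau<\delta$. Consider the rank one operators
\[
\mathcal G=\frac{\langle\cdot,Z\rangle}{\|Z\|^2}\,\tilde g,\qquad\mathcal M=\frac{\langle\cdot,Z\rangle}{\|Z\|^2}\,\tilde f,
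\]
set equal to zero where $Z=0$. They are progressively measurable with values in the space $\mathscr X$ of Hilbert--Schmidt operators on $H_2$, with norms at most $L'$ and $m'$. By Lemma \ref{lem:rec} there are Lipschitz maps $\mathcal G_j,\mathcal M_j:H_1\to\mathscr X$ with $\mathcal G_j(V)\to\mathcal G$ and $\mathcal M_j(V)\to\mathcal M$ in $L^2_\F$. Composing with projections onto balls of $\mathscr X$, we may assume $\|\mathcal G_j\|\le L'$ and $\|\mathcal M_j\|\le m'$ everywhere.

Let $\pi_j$ be the projection onto the ball of radius $j$ in $H_2$. By dominated convergence we can fix $j$ with
\[
|\mathcal G_j(V)\pi_j(Z)-g|_\tau<2\delta,\qquad|\mathcal M_j(V)\pi_j(Z)-f|_\tau<2\delta .
\]
Let $\hat Z$ be the mild solution in $H_2$ of
\[
d\hat Z=\big(A\hat Z+\mathcal G_j(V)\pi_j(\hat Z)\big)dt+\mathcal M_j(V)\pi_j(\hat Z)dW,\qquad\hat Z(0)=x .
\]
Its coefficients have Lipschitz constants at most $L$ and $m$ in $\hat Z$. By \eqref{energy} and Gronwall's inequality, $|\hat Z-Z|_\tau=O(\delta)$. The data of $\hat Z$ are then within $O(\delta)$ of $d$, and \eqref{out} gives $|C_\Lambda\hat Z|_\tau=O(\delta)$. The implied constants depend only on $L,m,\tau,\gamma_\tau$. So $|C_\Lambda\hat Z|_\tau\le\eps$ if $\delta$ was chosen small enough.

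For $R\ge1$, $v\in H_1$ and $z\in H_2$ define
\begin{align*}
G(v+z)&=R\,G_1(v/R)+\mathcal G_j(v/R)\pi_j(z),\\
F(v+z)&=R\,F_1(v/R)+\mathcal M_j(v/R)\pi_j(z).
\end{align*}
Since $H_1\perp H_2$ and $\|\pi_j(z)\|\le j$,
\[
\Lip G\le L'+\frac{j\Lip\mathcal G_j}{R},\qquad\Lip F\le m'+\frac{j\Lip\mathcal M_j}{R}.
\]
For large $R$ these bounds are smaller than $L$ and $m$. The processes $X_1=RV+\hat Z$ and $X_2=RV$ solve \eqref{sys} and have the required properties.
\end{proof}

We now combine countably many of these systems into one.

\begin{theorem}\label{thm:real}
If $(L,m)$ is masking, there are $G,F$ with $\Lip G\le L$ and $\Lip F\le m$ such that \eqref{sys} is not exactly observable in any time. Thus $\Theta_\infty(m)\le L$.
\end{theorem}
\begin{proof}
Let $G^n,F^n,X_1^n,X_2^n$ be given by Lemma \ref{lem:one} with $\tau=n$ and $\eps=1/n$. Let $\delta_n>0$ be numbers, to be specified below in terms of $n,L,m,\gamma_n$ only. Choose $R_n>1$ such that the event $\Omega_n$ on which $\|X_1^n\|,\|X^n_2\|<R_n$ throughout $[0,n]$ has probability at least $1-\delta_n$. On the annuli $\mathscr A_n=\{s_n\le\|y\|\le s_nR_n\}$ define
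\[
G(y)=s_nG^n(y/s_n),\qquad F(y)=s_nF^n(y/s_n).
\]
If the scales $s_n$ increase fast enough, the annuli are disjoint and, for $y\in\mathscr A_n$ and $y'\in\mathscr A_k$ with $k<n$,
\[
\|G(y)-G(y')\|\le(\Lip G^n)\|y\|+L\|y'\|\le L(\|y\|-\|y'\|)\le L\|y-y'\|.
\]
The same holds for $F$ with the constant $m$. By the Kirszbraun--Valentine theorem \cite{Va}, a Lipschitz map from a subset of a real Hilbert space to a real Hilbert space extends to the whole space with the same constant. We extend $G$ and $F$ to $H$ in this way.

Put $\tilde X_i^n=s_n^{-1}X(\cdot\,;s_nX_i^n(0))$, where $X$ solves \eqref{sys} with these $G,F$. By uniqueness up to the first time at which $\|X^n_1\|$ or $\|X^n_2\|$ reaches $R_n$, we have $\tilde X_i^n=X_i^n$ on $[0,n]\times\Omega_n$. The data of $\tilde X_1^n-\tilde X_2^n$ and of $X_1^n-X_2^n$ therefore agree on $\Omega_n$, and both satisfy \eqref{cone}. By H\"older's inequality and the fourth moment bound in \eqref{mom}, their distance is at most $c(n,L,m)\delta_n^{1/4}$. For $\delta_n$ small enough, \eqref{out} gives
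\[
|C_\Lambda(\tilde X_1^n-\tilde X_2^n)|_n\le 2/n .
\]
Hence any constant in \eqref{obs} satisfies $\kappa\le2/n$ for all $n\ge\tau$, which is impossible.
\end{proof}

\section{The threshold for large noise}\label{sec:large}
Here we show that Theorem \ref{thm:low} is optimal up to a factor of order $m^2$, and we evaluate the result for a Schr\"odinger system.

\subsection{A two-sided estimate}
In this subsection $m\ge2$ and $\nu:=m^2-1$. For $\mu\in\R$ and a smooth function $P:[0,\infty)\to D(A)$ we write
\[
h_P=P'-(A-i\mu)P,\qquad N_\mu(P)^2=\|h_P\|_\nu^2+\nu^{-2}\|h_P'\|_\nu^2 .
\]
In the next lemma the noise continually injects copies of one nearly unobserved profile $p$. Its phase is chosen to be tangent to the level sets of a quadratic form, which keeps the state in a cone where the drift is small. Tangential noise is a familiar device in stochastic target problems, see \cite{ST}.

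\begin{lemma}\label{lem:cone}
Let $0<L\le1/4$ and $\mu\in\R$. Let $p$ be a polynomial with coefficients in $D(A)$ such that $\|p(0)\|=1$ and $N_\mu(p)\le L/(2m)$. Then for every $\alpha>0$ there are data on $[0,\alpha]$ with $\|x\|=1$ which satisfy \eqref{cone} and
\[
|C_\Lambda Z|_\alpha\le c(\alpha,m)\|Cp\|_\nu .
\]
\end{lemma}
\begin{proof}
Let $\mathscr V$ be the finite dimensional space spanned by $p$ and its derivatives. Let $q(\cdot,\cdot)$ be the Hermitian form on $\mathscr V$ with
\[
q(P):=q(P,P)=\|P(0)\|^2-2L^{-2}N_\mu(P)^2 .
\]
Then $q_0:=q(p)\ge1-1/(2m^2)$, and so $m^2q_0\ge\nu+2L$. For every polynomial $v$, integration by parts gives
\[
2\re\langle v',v\rangle_\nu=\nu\|v\|_\nu^2-\nu\|v(0)\|^2 .
\]
With $v=h_P$ this yields $\|h_P(0)\|^2\le2N_\mu(P)^2$. We also have $h_{P'}=h_P'$ and, by skew-adjointness, $\re\langle P'(0),P(0)\rangle=\re\langle h_P(0),P(0)\rangle$. Using the identity for $v=h_P$ and $v=h_P'$, we obtain
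\[
2\re q(P',P)\ge-2\|h_P(0)\|\|P(0)\|-2\nu L^{-2}N_\mu(P)^2 .
\]
Consequently, $q(P)\ge0$ implies
\begin{equation}\label{incone}
\|h_P(0)\|\le L\|P(0)\|,\qquad2\re q(P',P)+m^2q_0\|P(0)\|^2\ge0 .
\end{equation}

On the open set $\mathscr U=\{P\in\mathscr V:q(P)>0,\ q(P,p)\ne0\}$ consider the equation
\[
dP_t=P_t'\,dt+\sigma_t\,p\,dW(t),\quad P_0=p,\qquad\sigma_t=im\|P_t(0)\|\frac{\ell_t}{|\ell_t|},\quad\ell_t=q(P_t,p),
\]
where the prime denotes differentiation of the polynomial. The coefficients are locally Lipschitz on $\mathscr U$ and have linear growth. So there is a maximal strong solution on some interval $[0,\zeta)$, and it is a.s. bounded on bounded subsets of $[0,\zeta)$.

Since $\re(\sigma_t\overline{\ell_t})=0$, the martingale parts of both $q(P_t)$ and $|\ell_t|^2$ vanish. It\^o's formula gives
\begin{align*}
\frac{d}{dt}q(P_t)&=2\re q(P_t',P_t)+m^2q_0\|P_t(0)\|^2,\\
\frac{d}{dt}|\ell_t|^2&=2\re\big(\overline{\ell_t}\,q(P_t',p)\big)+m^2q_0^2\|P_t(0)\|^2 .
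\end{align*}
By \eqref{incone} the first derivative is nonnegative, so $\|P_t(0)\|^2\ge q(P_t)\ge q_0$. The second is then at least $m^2q_0^3-2|\ell_t||q(P_t',p)|$. On $\{\zeta<\infty\}$ this is positive whenever $|\ell_t|$ is below a positive random constant, so $|\ell_t|$ stays away from zero. On that event the path would remain in a compact subset of $\mathscr U$, contradicting maximality. Hence $\zeta=\infty$ a.s.

Now set
\[
Z(t)=e^{i\mu t}P_t(0),\qquad g(t)=e^{i\mu t}h_{P_t}(0),\qquad f(t)=e^{i\mu t}\sigma_t\,p(0).
\]
Then $dZ=(AZ+g)dt+fdW$ and $Z(0)=p(0)$. Moreover, $\|f\|=m\|Z\|$, and $\|g\|\le L\|Z\|$ by \eqref{incone}. By variation of constants in $\mathscr V$,
\[
P_t=p(t+\cdot)+\int_0^t\sigma_s\,p(t-s+\cdot)\,dW(s),
\]
whence
\[
\E\|CZ(t)\|^2=\|Cp(t)\|^2+\int_0^t\|Cp(t-s)\|^2\,\E|\sigma_s|^2ds .
\]
By \eqref{mom}, $\E|\sigma_s|^2\le m^2e^{(m^2+1)s}$. Integration over $[0,\alpha]$ gives the output estimate.
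\end{proof}

The profile is obtained from a near extremal of \eqref{carl} by localization in time and in frequency.

\begin{lemma}\label{lem:prof}
Let $\tau_*<\tau<\infty$. There are $c_1,m_0>0$ with the following property. If $m\ge m_0$ and $\beta:=\beta_\tau(m)\le1$, then for every $\eps>0$ there are $\mu\in\R$ and a polynomial $p$ with coefficients in $D(A)$ such that
\[
\|p(0)\|=1,\qquad N_\mu(p)\le c_1\beta,\qquad\|Cp\|_\nu\le\eps .
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:gram} with $\tau_1\in(\tau_*,\tau)$, we have $\beta\ge4m^2e^{-m^2\tau/2}$ for large $m$. The inequality \eqref{carl} fails for $b=2\beta$ and every $n$. So there is $z\in C^\infty([0,\tau];D(A))$ such that, with $h=z'-Az$,
\[
\|z(0)\|=1,\qquad\|h\|_{m^2,\tau}\le2\beta,\qquad\int_0^\tau\|Cz\|^2dt\le\frac4n .
\]
As $T(t)$ is unitary, the Cauchy--Schwarz inequality gives
\begin{equation}\label{near1}
\big|\|z(t)\|-1\big|\le\int_0^t\|h(s)\|ds\le2\beta m^{-2}e^{m^2t/2}.
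\end{equation}

Choose a smooth $\chi:[0,\infty)\to[0,1]$, supported in $[0,\tau)$ and equal to $1$ on $[0,\tau-m^{-2}]$, with $|\chi'|\le2m^2$. Put $u=\chi z$ and $k=u'-Au=\chi h+\chi'z$. By \eqref{near1},
\[
\|k\|_{m^2}\le2\beta+2\sqrt e\,m^2e^{-m^2\tau/2}\big(1+2\beta m^{-2}e^{m^2\tau/2}\big)\le10\beta .
\]
Thus, if $m_0$ is large enough,
\[
\|k\|_\nu\le10e^{\tau/2}\beta,\qquad\|Cu\|_\nu^2\le\frac{4\nu}n,\qquad\|u\|\ge\frac12\ \text{ on }[0,1/\nu].
\]

For $\mu\in\R$ define
\[
u_\mu(t)=\int_0^{1/\nu}\sin(\pi\nu s)\,e^{-i\mu(t+s)}u(t+s)\,ds .
\]
The function $h_{u_\mu}$ is given by the same formula with $k$ in place of $u$. To obtain $\nu^{-1}h_{u_\mu}'$ one replaces, in addition, $\sin(\pi\nu s)$ by $-\pi\cos(\pi\nu s)$. We apply Plancherel's theorem in $\mu$ and use that $\|v(\cdot+s)\|_\nu^2\le e\|v\|_\nu^2$ for $0\le s\le1/\nu$. This gives
\[
\int_\R\|u_\mu(0)\|^2d\mu\ge\frac{\pi}{4\nu},\qquad
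\int_\R\Big(N_\mu(u_\mu)^2+\sqrt n\,\|Cu_\mu\|_\nu^2\Big)d\mu\le\frac{\pi e}{\nu}K_n,
\]
where $K_n=100(1+\pi^2)e^\tau\beta^2+4\nu/\sqrt n$. Hence there is $\mu$ with $u_\mu(0)\ne0$ such that $v=u_\mu/\|u_\mu(0)\|$ satisfies
\[
N_\mu(v)^2+\sqrt n\,\|Cv\|_\nu^2\le4eK_n .
\]
For large $n$ we get $N_\mu(v)\le c_1\beta/2$, with $c_1$ depending only on $\tau$, and $\|Cv\|_\nu\le\eps/2$.

By completeness of the Laguerre polynomials, polynomials are dense in $L^2(\R_+,e^{-\nu t}dt;D(A))$. Integration from $0$ is a bounded operator on this space. We approximate $v''$ by a polynomial and integrate twice, with initial values $v'(0)$ and $v(0)$. This produces polynomials $p$ with $p(0)=v(0)$ for which $N_\mu(p-v)$ and $\|C(p-v)\|_\nu$ are arbitrarily small.
\end{proof}

These lemmas give the first main result.

\begin{theorem}\label{thm:main}
Let $\tau_*<\tau<\infty$. There are $c,m_0>0$ such that \eqref{twosided} holds for all $m\ge m_0$.
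\end{theorem}
\begin{proof}
Take $c=\max\{1,8c_1,\sqrt\tau e^\tau\}$ and write $\beta=\beta_\tau(m)$. In view of Theorem \ref{thm:low}, only the last inequality needs a proof, and we may assume $cm\beta\le1$. Then $\beta\le1$ and $L:=2c_1m\beta\le1/4$. Lemma \ref{lem:prof} provides polynomials that satisfy the assumptions of Lemma \ref{lem:cone} and have $\|Cp\|_\nu$ arbitrarily small. Hence $(L,m)$ is masking, and Theorem \ref{thm:real} gives $\Theta_\infty(m)\le L\le cm\beta$.
\end{proof}

\subsection{Application to a Schr\"odinger system with boundary observation}
Let $\mathscr O=(0,\pi)^2$, $\Gamma=\{0\}\times(0,\pi)$, $H=L^2(\mathscr O)$ and $\mathscr Y=L^2(\Gamma)$. Consider
\begin{equation}\label{schro}
A=-i\Delta,\qquad D(A)=\{z\in H^2(\mathscr O):\partial z/\partial\mathbf n=0\text{ on }\partial\mathscr O\},\qquad Cz=z|_\Gamma .
\end{equation}

\begin{theorem}\label{thm:schro}
For the system \eqref{schro} we have $\tau_*=0$. For every $\tau>0$ there is $c>0$ such that, for all large $m$,
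\[
c^{-1}m^{-2}e^{-\pi m/\sqrt2}\le\Theta_\tau(m)\le\Theta_\infty(m)\le c\,m^4e^{-\pi m/\sqrt2}.
\]
\end{theorem}
\begin{proof}
Let $(\varphi_j)_{j\ge0}$ be the orthonormal cosine basis of $L^2(0,\pi)$, so that $1/\pi\le\varphi_j(0)^2\le2/\pi$. For a finite sum $x=\sum a_{jk}\varphi_j\otimes\varphi_k$ we have
\begin{equation}\label{sep}
\|CT(t)x\|^2=\sum_k\Big|\sum_ja_{jk}\varphi_j(0)e^{ij^2t}\Big|^2 .
\end{equation}
The functions $e^{ij^2t}$ are orthogonal on every interval of length $2\pi$. This proves admissibility. It also gives, for $m\ge1$ and $s\ge0$,
\begin{equation}\label{tail}
m^2\int_s^\infty e^{-m^2t}\Big|\sum_ja_je^{ij^2t}\Big|^2dt\le4\pi m^2e^{-m^2s}\sum_j|a_j|^2 .
\end{equation}

Let $I$ be a finite set of nonnegative integers. The Gram matrix of $(e^{ij^2t})_{j\in I}$ for the norm $\|\cdot\|_{m^2}$ is the Cauchy matrix $\mathbb G_{jl}=(y_j+\overline{y_l})^{-1}$, where $y_j=\frac12-ij^2/m^2$. The classical inversion formula for such matrices \cite{Sch} reads
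\begin{equation}\label{cauchy}
(\mathbb G^{-1})_{lj}=B_j\,\mathbb G_{jl}\,\overline{B_l},\qquad B_j=\prod_{l\in I\setminus\{j\}}\Big(1+\frac{im^2}{j^2-l^2}\Big).
\end{equation}

\emph{Lower bound.} Let $S(\zeta)=\sqrt\zeta\sin(\pi\sqrt\zeta)=\pi\zeta\prod_{l\ge1}(1-\zeta/l^2)$. Every factor in $B_j$ has modulus at least one, so
\[
|B_j|\le\frac{|S(j^2+im^2)|}{m^2|S'(j^2)|},\qquad\text{and}\qquad|S'(j^2)|\ge\frac\pi2 .
\]
The root $w=\sqrt{j^2+im^2}$ in the first quadrant satisfies $\operatorname{Im}w\le m/\sqrt2$ and $|w||w-j|\le|w+j||w-j|=m^2$. Since $|\sin\pi w|\le\pi|w-j|e^{\pi\operatorname{Im}w}$, we get $|B_j|\le2e^{\pi m/\sqrt2}$. By \eqref{cauchy} and by \eqref{tail} with $s=0$,
\[
\|\mathbb G^{-1}\|\le\max_j|B_j|^2\,\|\mathbb G\|\le16\pi m^2e^{\sqrt2\pi m}.
\]
Subtracting \eqref{tail} with $s=\tau$, we obtain
\[
\Big\|\sum_ja_je^{ij^2t}\Big\|_{m^2,\tau}^2\ge\Big(\frac{e^{-\sqrt2\pi m}}{16\pi m^2}-4\pi m^2e^{-m^2\tau}\Big)\sum_j|a_j|^2 .
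\]
For fixed $\tau>0$ and large $m$ the second term in the bracket is at most half the first. By \eqref{sep} and density, $\Psi_\tau$ is bounded below, so $\tau_*=0$. By \eqref{gram}, $\beta_\tau(m)\ge c'm^{-1}e^{-\pi m/\sqrt2}$.

\emph{Upper bound.} Take $I=\{1,\dots,n\}$. Since $(\mathbb G^{-1})_{11}=|B_1|^2$, there are coefficients with $a_1=1$ and $\|\sum_{j\in I}a_je^{ij^2t}\|_{m^2}=1/|B_1|$. Put
\[
z(t,x_1,x_2)=\sum_{j\in I}\frac{a_j}{j^2}e^{ij^2t}(\cos jx_1-1).
\]
Then $Cz=0$, $z'-Az=-i\sum_{j\in I}a_je^{ij^2t}$ and $\|z(0)\|\ge\pi/\sqrt2$. Hence $\beta_\tau(m)\le\sqrt2/|B_1|$. Moreover,
\[
|B_1|\ge\prod_{l=2}^n\Big|1+\frac{im^2}{l^2}\Big|\ \longrightarrow\ \frac{|\sinh(\pi me^{i\pi/4})|}{\pi m\,|1+im^2|}\qquad(n\to\infty).
\]
Thus $\beta_\tau(m)\le c''m^3e^{-\pi m/\sqrt2}$. Both estimates in the statement now follow from Theorem \ref{thm:main}.
\end{proof}

\section{The threshold and the minimal observation time}\label{sec:time}
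When $\tau_*>0$, a second construction gives a bound that holds for every $m>0$ and is attained. We begin by defining it.

Let $a,m>0$. For $\lambda<\pi^2/a^2$ let $\psi$ solve
\begin{equation}\label{psi}
-\psi''=\lambda\psi\ \text{ on }(0,a),\qquad\psi(0)=m,\qquad\psi(a)=0 .
\end{equation}
Expansion in a sine series gives $\int_0^a\psi^2=\frac{2m^2}{a}\sum_{n\ge1}k_n^2(k_n^2-\lambda)^{-2}$ with $k_n=n\pi/a$. This increases from $0$ to $\infty$ with $\lambda$. So exactly one value of $\lambda$, depending continuously on $(a,m)$, gives $\int_0^a\psi^2=1$. For this value we put
\begin{equation}\label{rho}
\varrho(a,m)^2:=\int_0^a\Big(\psi'+\frac{m^2}2\psi\Big)^2ds=\lambda-m\psi'(0)-\frac{m^4}4 .
\end{equation}
Here $\varrho(a,m)>0$, because $\psi(a)=0\ne\psi(0)$. With $\theta=a\sqrt\lambda$, which is real or purely imaginary, we have $\psi(s)=m\sin(\theta(1-s/a))/\sin\theta$ and
\begin{equation}\label{param}
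am^2=\frac{2\theta\sin^2\theta}{\theta-\sin\theta\cos\theta},\qquad
a^2\varrho(a,m)^2=\frac{\theta^2(\theta^2-\sin^2\theta)}{(\theta-\sin\theta\cos\theta)^2},
\end{equation}
these expressions being understood as limits at $\theta=0$. Letting $\theta\to\pi$ and $\theta\to i\infty$, we find
\begin{equation}\label{asy}
\varrho(a,m)\to\frac\pi a\quad(m\to0),\qquad\varrho(a,m)\sim m^2e^{-am^2/2}\quad(m\to\infty).
\end{equation}
The limiting case $m\to0$ corresponds to the sine cutoff in time by which Miller \cite{Mi} related resolvent estimates to observation times.

The following lemma is the compactness--uniqueness argument of Bardos, Lebeau and Rauch \cite{BLR}, in the form that we need.

\begin{lemma}\label{lem:hidden}
Let $0<a'<\tau_*$, $t_0\in\R$ and $\eps>0$, and let $E\subset D(A)$ be a finite dimensional subspace. There is a unit vector $u\in D(A)\cap E^\perp$ with $\int_{t_0}^{t_0+a'}\|CT(t)u\|^2dt<\eps$.
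\end{lemma}
\begin{proof}
Replacing $E$ by $T(t_0)E$, we may assume $t_0=0$. If the claim fails, then for every $s\ge a'$ the operator $\Psi_s$ is bounded below on $E^\perp$. It therefore has closed range and a finite dimensional kernel $K_s$. These kernels decrease with $s$, so $K_s=K_{s'}$ for some $a'\le s<s'<\tau_*$. Then $T(t)K_s\subset K_s$ for $0\le t\le s'-s$, and hence for all $t\ge0$. Thus the elements of $K_s$ have zero output at all times, and $K_s=\{0\}$. It follows that $\Psi_s$ is bounded below, which contradicts $s<\tau_*$.
\end{proof}

This leads to the second main result.

\begin{theorem}\label{thm:time}
Assume that $\tau_*>0$. Then $\Theta_\infty(m)\le\varrho(\tau_*,m)$ for every $m>0$. Moreover, for every $\tau\in(\tau_*,\infty]$,
\[
\lim_{m\to\infty}\frac{\log\Theta_\tau(m)}{m^2}=-\frac{\tau_*}2 .
\]
\end{theorem}
\begin{proof}
Fix $0<a<a'<\tau_*$ and write $\varrho=\varrho(a,m)$. We show that $(\varrho,m)$ is masking. Extend the function $\psi$ in \eqref{rho} by zero to a Lipschitz function on $[0,\infty)$. Fix a horizon $\alpha>0$ and a mesh $\delta\in(0,a'-a)$. For the integers $j$ with $-a\le j\delta\le\alpha$, let $I_j=[j\delta,(j+1)\delta)$ and, for $0\le t\le\alpha$,
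\[
\zeta_j(t)=\begin{cases}\sqrt\delta\,\psi(t-j\delta),&j<0,\\[1mm]
\displaystyle\int_{I_j\cap[0,t]}\psi(t-s)\,dW(s),&j\ge0 .\end{cases}
\]
Define $\eta_j$ in the same way with $\psi'+\frac{m^2}2\psi$ in place of $\psi$. The stochastic Fubini theorem gives
\[
d\zeta_j=\Big(\eta_j-\frac{m^2}2\zeta_j\Big)dt+m\one_{I_j}dW .
\]
For any orthonormal vectors $u_j\in D(A)$, the processes
\begin{gather*}
Z=e^{m^2t/2}\sum_j\zeta_jT(t)u_j,\qquad g=e^{m^2t/2}\sum_j\eta_jT(t)u_j,\\
f=me^{m^2t/2}\sum_j\one_{I_j}T(t)u_j
\end{gather*}
therefore satisfy $dZ=(AZ+g)dt+fdW$. Their norms do not depend on the choice of the $u_j$, and $\|f(t)\|=me^{m^2t/2}$.

For fixed $t$, convergence of Riemann sums shows that, as $\delta\to0$,
\[
\E\sum_j\zeta_j(t)^2\to\int_0^a\psi^2=1,\qquad\E\sum_j\eta_j(t)^2\to\varrho^2,
\]
boundedly in $t$. The variables $\zeta_j(t)$, $j\ge0$, are $O(1/\delta)$ independent centred Gaussian variables with variances $O(\delta)$. So the variance of $\sum_j\zeta_j(t)^2$ is $O(\delta)$, uniformly in $t$. The same is true of $\sum_j\eta_j(t)^2$. It follows that $\|Z(0)\|\to1$ and that
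\[
\|Z\|\to e^{m^2t/2},\qquad\|g\|\to\varrho\,e^{m^2t/2}\qquad\text{in }L^2_\F(0,\alpha;\R).
\]
Hence the last two terms of $J_\alpha(d;\varrho,m)$, with $d=(Z(0),g,f)$, tend to zero with $\delta$.

Now fix $\delta$. There are finitely many indices $j$, and $\zeta_j$ vanishes outside $[j\delta,j\delta+a']$. By Lemma \ref{lem:hidden} we can choose the $u_j$ one after another so that all the integrals $\int_{j\delta}^{j\delta+a'}\|CT(t)u_j\|^2dt$ are as small as we wish. This makes $|CZ|_\alpha$ arbitrarily small. After normalizing $Z(0)$, we conclude that $(\varrho,m)$ is masking.

Theorem \ref{thm:real} gives $\Theta_\infty(m)\le\varrho(a,m)$, and we let $a\uparrow\tau_*$. The limit formula follows from this bound, from \eqref{asy}, and from Theorem \ref{thm:low} with $\tau_1\downarrow\tau_*$.
\end{proof}

The last theorem shows that the function $\varrho$ cannot be lowered at any point.

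\begin{theorem}\label{thm:exact}
Let $H$ be $L^2(0,a)$ or its subspace of functions with mean zero. Let $A=-d/ds$ with periodic boundary conditions, and let $Cz=z(0)$. Then $\tau_*=a$ and, for every $m>0$,
\[
\lim_{\tau\to\infty}\Theta_\tau(m)=\Theta_\infty(m)=\varrho(a,m).
\]
\end{theorem}
\begin{proof}
The operator $\Psi_a$ is an isometry, whereas for $\tau<a$ the functions supported in $(0,a-\tau)$ lie in the kernel of $\Psi_\tau$. So $\tau_*=a$. By Theorem \ref{thm:time} it suffices to show that, for $0<L<\varrho(a,m)$, we have $\Theta_\tau(m)\ge L$ when $\tau$ is large.

Choose $a'>a$ with $\delta:=\varrho(a',m)^2-L^2>0$, and let $\psi,\lambda$ be associated with $(a',m)$. The function $w=-\psi'/\psi$ is smooth on $[0,a]$ and satisfies
\[
w'=w^2+\lambda=\frac{\psi'(a')^2}{\psi^2}>0,
\]
because $\psi'^2+\lambda\psi^2$ is constant. By \eqref{rho},
\begin{equation}\label{rhow}
\varrho(a',m)^2=\lambda+m^2w(0)-\frac{m^4}4 .
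\end{equation}
Put $w_*=w(a)-w(0)>0$. For $z\in D(A)$, integration by parts gives
\[
2\re\langle wz,Az\rangle=\langle w'z,z\rangle-w_*|Cz|^2,
\]
with inner products taken in $L^2(0,a)$. By It\^o's formula,
\begin{multline*}
\E\langle wZ(t),Z(t)\rangle=\langle wx,x\rangle\\
+\E\int_0^t\Big(\langle w'Z,Z\rangle+2\re\langle wZ,g\rangle+\langle wf,f\rangle-w_*|C_\Lambda Z|^2\Big)ds
\end{multline*}
for regular data. By \eqref{out} the identity extends to all data.

Suppose that $x\ne0$ and that \eqref{cone} holds. By \eqref{mom}, $\mathcal E(t):=\E\|Z(t)\|^2$ is positive. The quotient $v=\E\langle wZ,Z\rangle/\mathcal E$ is absolutely continuous and takes values in $[w(0),w(a)]$. The last identity and \eqref{energy} give
\[
\mathcal Ev'=\E\langle w'Z,Z\rangle+2\E\re\langle(w-v)Z,g\rangle+\E\langle(w-v)f,f\rangle-w_*\E|C_\Lambda Z|^2 .
\]
The first three terms on the right satisfy
\begin{align*}
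\E\langle w'Z,Z\rangle&=\E\|wZ\|^2+\lambda\mathcal E,\\
2\E\re\langle(w-v)Z,g\rangle&\ge-\E\|(w-v)Z\|^2-L^2\mathcal E=-\E\|wZ\|^2+(v^2-L^2)\mathcal E,\\
\E\langle(w-v)f,f\rangle&\ge-m^2(v-w(0))\mathcal E .
\end{align*}
Since $v^2-m^2v\ge-m^4/4$, we obtain from \eqref{rhow} that
\[
v'\ge\delta-w_*\frac{\E|C_\Lambda Z|^2}{\mathcal E}.
\]
We integrate over $[0,\tau]$ and use $v(\tau)-v(0)\le w_*$ and $\mathcal E\ge e^{-2L\tau}\|x\|^2$. This yields
\[
|C_\Lambda Z|_\tau^2\ge e^{-2L\tau}\Big(\frac{\delta\tau}{w_*}-1\Big)\|x\|^2 .
\]
So for $\tau>w_*/\delta$ the system \eqref{sys} is $\tau$-exactly observable whenever $\Lip G\le L$ and $\Lip F\le m$.
\end{proof}

\begin{example}
Consider the string $u_{tt}=u_{ss}$ on $(0,l)$ with fixed ends and output $u_s(t,0)$. The state is $(u_0,u_1)=(u,u_t)\in H_0^1(0,l)\times L^2(0,l)$, with squared norm $\|u_0'\|^2+\|u_1\|^2$. The formula
\[
z(s)=\frac1{\sqrt2}\begin{cases}(u_1-u_0')(s),&0<s<l,\\-(u_1+u_0')(2l-s),&l<s<2l,\end{cases}
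\]
defines a unitary map onto the functions of mean zero in $L^2(0,2l)$. It turns the string into periodic transport and the output into $-\sqrt2\,z(0)$. Theorem \ref{thm:exact} therefore applies with $a=2l$.

Let $m>0$. If $\Lip G<\varrho(2l,m)$ and $\Lip F\le m$, the semilinear stochastic string is exactly observable in large time. For every $L>\varrho(2l,m)$ there are maps $G,F$ of the state space, with $\Lip G\le L$ and $\Lip F\le m$, for which it is not exactly observable in any time. For instance, when $2lm^2=3$ the formula \eqref{param} gives the threshold $\sqrt3/(4l)$.
\end{example}

\begin{thebibliography}{99}

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch,
{\em Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary,}
SIAM J. Control Optim., 30 (1992), pp. 1024--1065.

\bibitem{BJ} M. Baroun and B. Jacob,
{\em Admissibility and observability of observation operators for semilinear problems,}
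Integr. Equ. Oper. Theory, 64 (2009), pp. 1--20.

\bibitem{BFGP} G. Bianchin, P. Frasca, A. Gasparri and F. Pasqualetti,
{\em The observability radius of networks,} arXiv:1612.06120.

\bibitem{Ei} R. Eising,
{\em Between controllable and uncontrollable,}
Systems Control Lett., 4 (1984), pp. 263--264.

\bibitem{EP} A. El Bouhtouri and A. J. Pritchard,
{\em Stability radii of linear systems with respect to stochastic perturbations,}
Systems Control Lett., 19 (1992), pp. 29--33.

\bibitem{HP} D. Hinrichsen and A. J. Pritchard,
{\em Stability radii of systems with stochastic uncertainty and their optimization by output feedback,}
SIAM J. Control Optim., 34 (1996), pp. 1972--1998.

\bibitem{LH} F. Z. Lahbiri and S. Hadd,
{\em A functional analytic approach to infinite dimensional stochastic linear systems,}
arXiv:2005.07254.

\bibitem{Lu} Q. L\"u,
{\em Observability estimate for stochastic Schr\"odinger equations and its applications,}
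SIAM J. Control Optim., 51 (2013), pp. 121--144.

\bibitem{MP} Z.-D. Mei and J.-G. Peng,
{\em Perturbations of admissibility, exact controllability, exact observability and regularity,}
arXiv:1606.06844.

\bibitem{Mi} L. Miller,
{\em Controllability cost of conservative systems: resolvent condition and transmutation,}
J. Funct. Anal., 218 (2005), pp. 425--444.

\bibitem{Sch} S. Schechter,
{\em On the inversion of certain matrices,}
Math. Tables Aids Comput., 13 (1959), pp. 73--77.

\bibitem{ST} H. M. Soner and N. Touzi,
{\em A stochastic representation for mean curvature type geometric flows,}
Ann. Probab., 31 (2003), pp. 1145--1165.

\bibitem{TW} M. Tucsnak and G. Weiss,
{\em Observation and Control for Operator Semigroups,}
Birkh\"auser, Basel, 2009.

\bibitem{Va} F. A. Valentine,
{\em A Lipschitz condition preserving extension for a vector function,}
Amer. J. Math., 67 (1945), pp. 83--93.

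\bibitem{Zh} X. Zhang,
{\em Carleman and observability estimates for stochastic wave equations,}
SIAM J. Math. Anal., 40 (2008), pp. 851--868.

\end{thebibliography}
\end{document}
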